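\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fmax}{F_{\max}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}

\begin{document}

\title{Online joint replenishment and single machine scheduling\\ under the worst subadditive tariff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs arrive over time at a single machine, and each of them must wait until a given set of resources has been replenished. The price of a replenishment is a monotone subadditive function of the resources ordered, called the tariff. The cost of a solution is the sum of these prices plus the maximum flow time. Earlier online results for this objective concern one resource. We ask how much the choice of the tariff can hurt an online scheduler.

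We answer this exactly for randomized algorithms against an oblivious adversary, when the guarantee may contain an additive constant depending on the tariff. The supremum of the best competitive ratio over all tariffs is $\rho_0\approx 2.133$ for unit-time jobs with distinct release dates, and $\rho_1\approx 2.527$ for arbitrary processing times, where $\rho_\kappa$ is the root of
$4\bigl(\frac1{\rho-1}-\ln\frac{\rho}{\rho-1}\bigr)=1-\frac{\kappa}{\rho}$.
The algorithm needs polynomially many evaluations of the tariff. The lower bounds use tariffs of set cover type with very many resources. For the same two classes of inputs, we also give deterministic algorithms with ratios $3$ and $2+\sqrt2$ and no additive constant.
\end{abstract}

\section{Introduction}

In the joint replenishment problem (JRP), demands for several items arrive over time, and ordering items together is cheaper than ordering them one by one. \citet{gyorgyi2023} added a machine to this model. A demand becomes a {\em job\/}, the items become {\em resources\/}, and a job is processed only after all of its resources have been ordered. We measure the quality of service by the maximum flow time, that is, by the longest time that a job spends in the system.

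\citet{gyorgyi2022} studied the online problem with one resource, unit-time jobs and distinct release dates. They gave a 2-competitive algorithm, and they left open the cases of several resources and of arbitrary processing times. With one resource, the supplier's price list is a single number. With several resources it is a set function, which we call the {\em tariff\/}. This raises a question that, to our knowledge, has not been asked: {\em how large can the best competitive ratio be, if the supplier may choose any tariff?\/} We assume only that ordering more is never cheaper, and that splitting an order never saves money.

It is not clear in advance that the answer is finite. If every demand pays for its own delay, then general ordering costs force a logarithmic competitive ratio \citep{carrasco2018}. We show that for the maximum flow time the answer is a constant, and we determine it for randomized algorithms, allowing an additive term that depends on the tariff. It is about $2.133$ for unit-time jobs with distinct release dates, and about $2.527$ for arbitrary jobs. The difference between the two numbers is caused by the machine: a scheduler that postpones its orders builds up a backlog, and a long job may arrive on top of it.

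{\it Notation.\/}
We use the three-field notation of \citet{graham1979}, with the entry $jrp$ of \citet{gyorgyi2023} for the replenishment constraints. Our two problems are $1|jrp,r_j|\Fmax+c_\Q$ and $1|jrp,p_j=1,\textit{distinct }r_j|\Fmax+c_\Q$, where $c_\Q$ is the replenishment cost under the given tariff. The number $s$ of resources is arbitrary.

{\it Related work.\/}
In the classical JRP, ordering the set $Z$ costs $K_0+\sum_{i\in Z}K_i$. For this tariff, \citet{buchbinder2013} gave a 3-competitive algorithm with additive delay costs, and \citet{bienkowski2014} showed that the best deterministic ratio with deadlines is 2. Offline, \citet{bienkowski2015} gave a 1.5-approximation for demand periods of equal length, and \citet{cheung2016} considered submodular tariffs.

For the objective $\Fmax+c_\Q$, \citet{gyorgyi2023} proved that the offline problem is NP-hard with two resources. They also gave a $\sqrt2$-competitive algorithm for one resource when a unit-time job arrives in every time unit. \citet{gyorgyi2022} obtained the limit $\sqrt2$ for bounded gaps between the release dates, and a lower bound of $1.015$ for deterministic algorithms on long inputs with equal gaps. Apart from the integrality of time and the announcement of the last job, their model is the acknowledgment problem of \citet{albers2005}, where the cost is the number of acknowledgments plus the largest delay. There the best deterministic ratio is $\pi^2/6$. \citet{bhore2026} treat more general delay costs, again for one resource.

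The closest work on general tariffs is that of \citet{lu2026a}. They also assume monotonicity and subadditivity, but they have no machine, and {\em every\/} order pays for the longest wait among the demands it serves. Their optimal ratios are $2$ for deterministic and $e/(e-1)$ for randomized algorithms. \citet{lu2026b} add a batch processing machine to that model. In these papers the delay cost is a sum over the orders, while ours is a single maximum. Our lower bound shows that the single maximum is harder: even randomized algorithms cannot reach the ratio 2 for every tariff.

Several of our tools are borrowed. A waiting time proportional to the past replenishment cost is used by \citet{albers2005} and \citet{gyorgyi2022}, and a batch waits for its own price in \citet{lu2026a}. Shifted grids go back to \citet{hochbaum1985}. Drawing one random parameter for the whole run is familiar from acknowledgment and multislope ski rental \citep{karlin2003,lotker2012}. The telescoping sum in Lemma~\ref{lem:fixed_a} is the ``be the leader'' argument of \citet{kalai2005}.

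{\it Organization of the paper.\/}
Section~\ref{sec:form} defines the problem and lists the results. Section~\ref{sec:offline} develops a lower bound on the offline optimum. The online algorithms are in Section~\ref{sec:online}, and the lower bounds for the competitive ratio are in Section~\ref{sec:lb}. Section~\ref{sec:concl} collects some open questions.

\section{Problem formulation and overview of main results}\label{sec:form}

We are given a finite set $\R$ of resources and a {\em tariff\/} $f:2^{\R}\to\mathbb{R}_{\ge0}$, which satisfies
\[
f(\emptyset)=0,\qquad f(Z)\le f(Z\cup Z')\le f(Z)+f(Z')\quad\text{for all } Z,Z'\subseteq\R .
\]
Let $\Lambda=f(\R)$, and assume $\Lambda>0$. The classical tariff is an example, and so is every monotone submodular function with $f(\emptyset)=0$.

An {\em input\/} is a set of jobs $\J=\{1,\ldots,n\}$. Job $j$ has an integer release date $r_j\ge0$, an integer processing time $p_j\ge1$, and a nonempty set $R_j\subseteq\R$ of required resources. The jobs are indexed so that $r_1\le\dots\le r_n$. For a set $A$ of jobs, $f(A)$ stands for $f(\bigcup_{j\in A}R_j)$.

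A {\em replenishment\/} orders some $Z\subseteq\R$ at some time, and it costs $f(Z)$. Job $j$ is {\em ready\/} at time $t$ if every resource of $R_j$ has been ordered in $[r_j,t]$. Its {\em wait\/} is the time from $r_j$ until it becomes ready. A {\em solution\/} consists of a set $\Q$ of replenishments and a non-preemptive schedule on one machine, in which every job is ready when it starts. If job $j$ completes at $C_j$, then $\Fmax=\max_j(C_j-r_j)$. The cost of the solution is $\Fmax+c_\Q$, where $c_\Q$ is the total price of the replenishments. We allow real time points. In our algorithms the replenishment times can be rounded down to integers at no loss.

An online algorithm knows the tariff, and it learns the data of a job at the release date. As in \citet{gyorgyi2022}, the last job is announced as such when it arrives. Our algorithms ignore this announcement, and our lower bounds allow it. Let $\ALG(I)$ be the cost of the algorithm on input $I$, and let $\OPT(I)$ be the offline optimum. The algorithm is {\em $\rho$-competitive\/} for the tariff $f$ if
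\[
\E[\ALG(I)]\le\rho\cdot\OPT(I)+\beta
\]
for every input $I$, where $\beta$ may depend on $f$ but not on $I$. The input does not depend on the random choices of the algorithm. If $\beta=0$, then the algorithm is {\em strictly\/} $\rho$-competitive.

We call an input a {\em unit input\/} if $p_j=1$ for all $j$ and the release dates are distinct. A unit input is {\em $p$-regular\/} if $r_j=(j-1)p$ for all $j$, and {\em regular\/} if this holds with $p=1$. To treat our two problems together, we put $\kappa=0$ when only unit inputs are allowed, and $\kappa=1$ when all inputs are allowed.

\paragraph{Example}
Let $\R=\{1,2\}$ and $f(Z)=K|Z|$. Four unit-time jobs arrive at $0,t,t+1,2t+1$, where $1\le t<K-1$. They require the resources $1,2,1,2$, respectively. Ordering resource 1 at $t+1$ and resource 2 at $2t+1$ gives the cost $2K+t+2$. Suppose instead that every replenishment serves all the waiting jobs. With one replenishment the cost is at least $2K+2t+2$, and with more it is at least $3K+1$. Thus, in contrast to the case of one resource, an optimal solution may have to serve overlapping groups of jobs.

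\medskip
For $\kappa\in\{0,1\}$, let $\rho_\kappa$ be the root in $(1,\infty)$ of
\begin{equation}\label{eq:rho}
4\left(\frac1{\rho-1}-\ln\frac{\rho}{\rho-1}\right)=1-\frac{\kappa}{\rho}.
\end{equation}
The left side decreases from $\infty$ to $0$, while the right side is positive and non-decreasing. So the root is unique. Numerically, $\rho_0\approx2.133$ and $\rho_1\approx2.527$. We will use only that $2<\rho_\kappa<2.53$.

Theorem~\ref{thm:upper} gives, for every tariff, a randomized algorithm with expected cost at most
\[
\rho_\kappa\OPT+24\sqrt{\Lambda\cdot\OPT}+13\Lambda .
\]
It is therefore $(\rho_\kappa+\varepsilon)$-competitive for every $\varepsilon>0$. Theorem~\ref{thm:lower} gives, for every $\varepsilon>0$, a tariff for which no randomized algorithm is $(\rho_\kappa-\varepsilon)$-competitive. Hence {\em the supremum over all tariffs of the best randomized competitive ratio is exactly $\rho_\kappa$.\/}

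For $\kappa=0$, the lower bound already holds on regular input. In contrast, with one resource the best ratio on $p$-regular input is $\sqrt2$. Proposition~\ref{prop:sqrt2} supplies the lower bound that was missing for this statement. Table~\ref{tab:results} also lists our deterministic and offline results.

\begin{table}[h]
\caption{Results for the objective $\Fmax+c_\Q$. Here $\varepsilon>0$ is arbitrary.}\label{tab:results}
\begin{center}\small
\begin{tabular}{llll}
\hline
Tariff & Input & Result & Source\\
\hline
$s=1$ & unit & det.\ 2-comp.\ alg. & \citet{gyorgyi2022}\\
$s=1$ & $p$-regular & det.\ ratio $\to\sqrt2$ as $n\to\infty$ & \citet{gyorgyi2022}\\
$s=1$ & $p$-regular & no det.\ $1.015$-comp.\ alg. & \citet{gyorgyi2022}\\
\hline
every & unit & rand.\ $(\rho_0+\varepsilon)$-comp.\ alg. & Theorem~\ref{thm:upper}\\
some & regular & no rand.\ $(\rho_0-\varepsilon)$-comp.\ alg. & Theorem~\ref{thm:lower}\\
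every & general & rand.\ $(\rho_1+\varepsilon)$-comp.\ alg. & Theorem~\ref{thm:upper}\\
some & general & no rand.\ $(\rho_1-\varepsilon)$-comp.\ alg. & Theorem~\ref{thm:lower}\\
every & unit / general & det.\ strict ratio $3$ / $2+\sqrt2$ & Theorem~\ref{thm:det}\\
every & unit / general & offline ratio $(1+\sqrt5)/2$ / $2$ & Proposition~\ref{prop:offline}\\
$s=1$ & $p$-regular & no rand.\ $(\sqrt2-\varepsilon)$-comp.\ alg. & Proposition~\ref{prop:sqrt2}\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Properties of the offline optimum}\label{sec:offline}

Fix an input and an optimal solution, with replenishment cost $c^\star$ and maximum flow time $F^\star$. Put $d^\star=F^\star-1$. In this solution every job waits at most $d^\star$.

All our algorithms use the {\em FIFO schedule\/}: the jobs are processed in index order, each as soon as it is ready and its predecessor is complete. Let
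\[
F_0=\max_{i\le j}\,(r_i+p_i+\dots+p_j-r_j).
\]

\begin{observation}\label{obs:fifo}
We have $F_0\le F^\star$, and $F_0=1$ for a unit input. If every job waits at most $\Delta$, then the FIFO schedule has $\Fmax\le F_0+\Delta$.
\end{observation}

\begin{proof}
In any schedule, the last of the jobs $i,\ldots,j$ to complete does so no earlier than $r_i+p_i+\dots+p_j$, and it is released by $r_j$. Hence $F_0\le F^\star$. For a unit input, $r_j-r_i\ge j-i$ gives $F_0=1$. In the FIFO schedule, let $i\le j$ be the last job that starts at the moment it becomes ready. Then $C_j\le r_i+\Delta+p_i+\dots+p_j$.
\end{proof}

Next we bound the replenishment cost from below.

\begin{definition}
Let $d\ge0$. A sequence $A_1,\ldots,A_k$ of nonempty sets of jobs is {\em $d$-separated\/} if, for every $l<k$, each job of $A_{l+1}$ is released more than $d$ time units after each job of $A_l$. For $A\subseteq\J$, let $M(A,d)$ be the maximum of $\sum_l f(A_l)$ over all $d$-separated sequences of subsets of $A$, with $M(\emptyset,d)=0$.
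\end{definition}

The function $M(A,d)$ is non-decreasing in $A$. As a function of $d$, it is a non-increasing, right-continuous step function, which jumps only at differences of release dates. Since $f$ is monotone, the sets $A_l$ can be taken to consist of consecutive jobs of $A$. So $M(A,d)$ can be computed by dynamic programming with $O(n^2)$ evaluations of $f$.

\begin{lemma}\label{lem:M}
$M(\J,d^\star)\le c^\star$.
\end{lemma}

\begin{proof}
Take a $d^\star$-separated sequence. The optimal solution orders all resources needed by $A_l$ in the interval $[\min_{j\in A_l}r_j,\ \max_{j\in A_l}r_j+d^\star]$. By monotonicity and subadditivity, it pays at least $f(A_l)$ there. These intervals are pairwise disjoint.
\end{proof}

\begin{lemma}\label{lem:split}
Let $A$ and $A'$ be disjoint sets of jobs such that no job of $A'$ is released before a job of $A$. Then, for every $d\ge0$,
\[
M(A,d)+M(A',d)-\Lambda\ \le\ M(A\cup A',d)\ \le\ M(A,d)+M(A',d).
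\]
\end{lemma}

\begin{proof}
We may assume that both sets are nonempty. For the upper bound, intersect the members of an optimal sequence for $A\cup A'$ with $A$ and with $A'$, drop the empty sets, and use subadditivity. For the lower bound, concatenate optimal sequences for $A$ and $A'$, and merge the last set $X$ of the first with the first set $X'$ of the second. The result is $d$-separated, and $f(X\cup X')\ge f(X)\ge f(X)+f(X')-\Lambda$.
\end{proof}

For $x>0$ and $\theta\in[0,x)$, the {\em grid with spacing $x$ and shift $\theta$\/} is the set $\theta+x\mathbb{Z}$. To {\em serve $A$ by this grid\/}, we assign each job $j\in A$ to the first grid point not before $r_j$. At each grid point we order the resources required by the jobs assigned to it. Then every job of $A$ waits less than $x$.

\begin{lemma}\label{lem:grid}
If $\theta$ is uniformly distributed in $[0,x)$, then the expected cost of serving $A$ by the grid is at most $(1+d/x)\,M(A,d)$ for every $d\ge0$.
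\end{lemma}

\begin{proof}
Let $A(t)$ be the set of jobs of $A$ released in $(t-x,t]$. The expected cost is
\[
\frac1x\int_{-\infty}^{\infty}f(A(t))\,\mathrm{d}t=\frac1x\int_0^{x+d}\sum_{k\in\mathbb{Z}}f\bigl(A(t+k(x+d))\bigr)\,\mathrm{d}t .
\]
For each $t$, the nonempty sets in the sum form a $d$-separated sequence. So the sum is at most $M(A,d)$.
\end{proof}

These facts already give an offline approximation algorithm.

\begin{proposition}\label{prop:offline}
With polynomially many arithmetic operations and evaluations of $f$, one can find a solution of cost at most $2\,\OPT$. For a unit input, its cost is at most $\frac{1+\sqrt5}{2}\,\OPT$.
\end{proposition}

\begin{proof}
For every $x\in\{r_j-r_i: i\le j\}$, use dynamic programming to find a cheapest partition of $\J$ into groups of consecutive jobs whose release dates differ by at most $x$. Replenish each group at its last release date, and take the FIFO schedule. Return the best of these solutions.

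For any real $x>0$, the partitions given by the grids with spacing $x$ are admissible for the largest tested value not exceeding $x$. By Observation~\ref{obs:fifo} and Lemmas~\ref{lem:M} and~\ref{lem:grid}, the cost is therefore at most
\[
\inf_{x>0}\bigl((1+d^\star/x)c^\star+x+F_0\bigr)=c^\star+2\sqrt{c^\star d^\star}+F_0 .
\]
This is at most $2c^\star+d^\star+F^\star\le2\,\OPT$. For a unit input, put $g=(1+\sqrt5)/2$. Since $g(g-1)=1$, we have $2\sqrt{c^\star d^\star}\le(g-1)c^\star+gd^\star$. So the cost is at most $g(c^\star+d^\star)+1\le g\,\OPT$.
\end{proof}

\section{Online algorithms for the general input}\label{sec:online}

We begin with a deterministic algorithm, whose guarantee does not involve $\Lambda$.

\begin{algorithm}[h]
\caption{Deterministic algorithm with parameter $z>0$}\label{alg:det}
Initialization: $Q:=0$, $B:=\emptyset$. The jobs are processed in the FIFO schedule.
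\begin{enumerate}
\item Add each job to $B$ at its release date, before the test in step 2.
\item As soon as the oldest job of $B$ was released $z(Q+f(B))$ time units ago, order the resources required by $B$, and set $Q:=Q+f(B)$ and $B:=\emptyset$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:det}
For every tariff, Algorithm~\ref{alg:det} is strictly $3$-competitive on unit inputs if $z=1/2$. It is strictly $(2+\sqrt2)$-competitive on all inputs if $z=1/\sqrt2$.
\end{theorem}

\begin{proof}
Let $B_1,\ldots,B_q$ be the sets served in step 2, and let $Q_k=f(B_1)+\dots+f(B_k)$, with $Q_0=0$. Let $t_k$ be the first release date in $B_k$. An arrival cannot lower the threshold in step 2, so $B_k$ is served exactly at $t_k+zQ_k$. Moreover, $t_{k+1}>t_k+zQ_k$.

Let $i\ge0$ be the largest index with $zQ_i\le d^\star$. For $k>i$ we have $t_{k+1}>t_k+d^\star$. Hence both $B_{i+1},B_{i+3},\ldots$ and $B_{i+2},B_{i+4},\ldots$ are $d^\star$-separated. By Lemma~\ref{lem:M}, $Q_q\le Q_i+2c^\star\le d^\star/z+2c^\star$. Every job waits at most $zQ_q$, so
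\[
\ALG\le(1+z)(2c^\star+d^\star/z)+F_0 .
\]
For a unit input and $z=1/2$, this equals $3c^\star+3d^\star+1\le3\,\OPT$. For $z=1/\sqrt2$, it is at most $(2+\sqrt2)c^\star+(1+\sqrt2)d^\star+F^\star\le(2+\sqrt2)\,\OPT$.
\end{proof}

We turn to the randomized algorithm. Fix $\kappa$, and put
\[
\rho=\rho_\kappa,\qquad \alpha=\frac{2}{\rho-1},\qquad \sigma=1-\frac\kappa\rho,\qquad \lambda(a)=2a-4\ln\Bigl(1+\frac a2\Bigr).
\]
We have $\alpha<2$, and \eqref{eq:rho} says that $\lambda(\alpha)=\sigma$. Also, $\lambda(0)=0$ and $\lambda'(a)=2a/(a+2)\ge a/2$ on $[0,2]$. Therefore
\begin{equation}\label{eq:lambda}
a^2/4\le\lambda(a)\le\sigma\le1\qquad\text{for }0\le a\le\alpha .
\end{equation}

Let $\J_j=\{1,\ldots,j\}$. For $\lambda\ge0$, define
\[
V_j(\lambda)=\min_{d\ge0}\bigl(\lambda d+M(\J_j,d)\bigr),
\]
and let $d_j(\lambda)$ be the smallest minimizer. It is zero or a difference of two release dates, so it can be computed when job $j$ arrives. We write $V=V_n$ and $V_0=0$. The function $V$ is the minimum of finitely many affine functions. It is non-negative, non-decreasing and concave, and $V'=d_n$ except at finitely many points. By Lemma~\ref{lem:M},
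\begin{equation}\label{eq:V}
V_j(\lambda)\le\lambda d^\star+c^\star\le\OPT\qquad\text{for }0\le\lambda\le1 .
\end{equation}

The number $d_j(\lambda)$ estimates the best waiting time for the jobs seen so far, if a unit of waiting costs $\lambda$. The algorithm serves the jobs by a grid whose spacing is about $a$ times this estimate. By Lemma~\ref{lem:grid}, we expect it to pay about $(1+1/a)V(\lambda)$ for the replenishments and about $aV'(\lambda)$ for waiting. The function $\lambda(a)$ and the distribution of $a$ are chosen so that this cost, multiplied by the density of $a$, is a derivative with respect to $a$.

\begin{algorithm}[h]
\caption{Randomized algorithm}\label{alg:rand}
Initialization: draw $a\in(0,\alpha]$ with density $2a/\alpha^2$, and put $\lambda:=\lambda(a)$ and $\delta_k:=\Lambda k^2/a^2$ for $k\ge1$. The jobs are processed in the FIFO schedule. When job $j$ arrives:
\begin{enumerate}
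\item Compute $d_j(\lambda)$. The {\em level\/} of $j$ is the least $k\ge1$ with $\delta_k\ge\max_{i\le j}d_i(\lambda)$.
\item If $j$ is the first job of level $k$, create a grid with spacing $a\delta_k$ and an independent, uniformly distributed shift.
\item Serve $j$ by the grid of its level.
\end{enumerate}
\end{algorithm}

Orders of different grids at the same time point are merged, which cannot increase their cost. For a given $a$, let $D=\max_j d_j(\lambda(a))$.

\begin{lemma}\label{lem:fixed_a}
Conditioned on $a$, the expected cost of Algorithm~\ref{alg:rand} is at most
\[
\Bigl(1+\frac1a\Bigr)V(\lambda(a))+aD+F_0+\frac{10\sqrt{\Lambda\,\OPT}+4\Lambda}{a}.
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(a)$. The levels do not depend on the shifts, and they are non-decreasing in the job index. Suppose that the jobs of level $k$ form the nonempty set $A=\{i+1,\ldots,j\}$. Let $d=d_j(\lambda)$, so $d\le\delta_k$. By Lemma~\ref{lem:split},
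\[
M(A,\delta_k)\le M(A,d)\le M(\J_j,d)-M(\J_i,d)+\Lambda\le V_j(\lambda)-V_i(\lambda)+\Lambda .
\]
The last step uses $V_j(\lambda)=\lambda d+M(\J_j,d)$ and $V_i(\lambda)\le\lambda d+M(\J_i,d)$. By Lemma~\ref{lem:grid}, the expected cost of serving $A$ is at most $(1+1/a)M(A,\delta_k)$.

Let $h$ be the level of job $n$. Summing over the levels, the expected replenishment cost is at most $(1+1/a)(V(\lambda)+h\Lambda)$. By Observation~\ref{obs:fifo}, $\Fmax\le F_0+a\delta_h$. Since $h\le1+a\sqrt{D/\Lambda}$ and $1+1/a\le3/a$, we have
\[
\Bigl(1+\frac1a\Bigr)h\Lambda\le\frac{3\Lambda}a+3\sqrt{\Lambda D},\qquad
a\delta_h\le\frac\Lambda a+2\sqrt{\Lambda D}+aD .
\]
Finally, $\lambda d_j(\lambda)\le V_j(\lambda)\le\OPT$ for every $j$, by \eqref{eq:V}. So \eqref{eq:lambda} gives $\sqrt D\le2\sqrt{\OPT}/a$, and the bound follows.
\end{proof}

The estimate $d_j(\lambda)$ need not be monotone in $j$, so $D$ may exceed $d_n(\lambda)$. A small change of $\lambda$ compensates for this.

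\begin{lemma}\label{lem:mono}
For $\lambda>0$, $0<\eta<1$ and every job $j$, we have $d_j(\lambda)\le d_n((1-\eta)\lambda)+\Lambda/(\eta\lambda)$.
\end{lemma}

\begin{proof}
Let $d'=d_j(\lambda)$ and $d=d_n((1-\eta)\lambda)$, and assume $d<d'$. Put $A=\J\setminus\J_j$. Then
\begin{align*}
(1-\eta)\lambda(d'-d)&\ge M(\J,d)-M(\J,d')\\
&\ge M(\J_j,d)+M(A,d)-\Lambda-M(\J_j,d')-M(A,d')\\
&\ge\lambda(d'-d)-\Lambda .
\end{align*}
The first inequality is the optimality of $d$, and the second is Lemma~\ref{lem:split}. The third uses $M(A,d)\ge M(A,d')$ and the optimality of $d'$. Hence $\eta\lambda(d'-d)\le\Lambda$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every tariff, Algorithm~\ref{alg:rand} satisfies
\[
\E[\ALG]\le\rho_\kappa\OPT+24\sqrt{\Lambda\,\OPT}+13\Lambda ,
\]
on all unit inputs if $\kappa=0$, and on all inputs if $\kappa=1$.
\end{theorem}

\begin{proof}
Define $\eta\in(0,1)$ by $1/\eta=1+\sqrt{\OPT/\Lambda}$, so that $1/(1-\eta)=1+\sqrt{\Lambda/\OPT}$. Let
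\[
U(\lambda)=\frac{V((1-\eta)\lambda)}{1-\eta}.
\]
Since $V$ is concave and $V(0)\ge0$, we have $U\ge V$. Also, $U'(\lambda)=d_n((1-\eta)\lambda)$ except at finitely many points. By Lemma~\ref{lem:mono} and \eqref{eq:lambda}, $aD\le aU'(\lambda(a))+4\Lambda/(\eta a)$ for almost every $a$. So Lemma~\ref{lem:fixed_a} bounds the conditional expected cost by
\begin{equation}\label{eq:cond}
\Bigl(1+\frac1a\Bigr)U(\lambda(a))+aU'(\lambda(a))+F_0+\frac{14\sqrt{\Lambda\,\OPT}+8\Lambda}{a}.
\end{equation}
The choice $\lambda'(a)=2a/(a+2)$ gives
\[
\frac{\mathrm{d}}{\mathrm{d}a}\bigl[a(a+2)\,U(\lambda(a))\bigr]=2a\left[\Bigl(1+\frac1a\Bigr)U(\lambda(a))+aU'(\lambda(a))\right].
\]
The function in the first bracket is continuous and piecewise smooth, and it vanishes at $a=0$. The density of $a$ is $2a/\alpha^2$. Hence the expectation of the first two terms of \eqref{eq:cond} is
\[
\frac{\alpha(\alpha+2)}{\alpha^2}\,U(\sigma)=\rho\,U(\sigma)\le\frac{\rho V(\sigma)}{1-\eta}\le\rho V(\sigma)+\rho\sqrt{\Lambda\,\OPT},
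\]
where the last step uses $V(\sigma)\le\OPT$. Moreover, by \eqref{eq:V},
\[
\rho V(\sigma)+F_0\le\rho c^\star+(\rho-\kappa)(F^\star-1)+F_0\le\rho\,\OPT ,
\]
because $F_0=1$ if $\kappa=0$, and $F_0\le F^\star$ if $\kappa=1$. Finally, $\E[1/a]=2/\alpha=\rho-1$. Thus
\[
\E[\ALG]\le\rho\,\OPT+(15\rho-14)\sqrt{\Lambda\,\OPT}+8(\rho-1)\Lambda ,
\]
and $\rho<2.53$ completes the proof.
\end{proof}

The replenishment decisions of Algorithm~\ref{alg:rand} never use the processing times. They need only polynomially many operations on real numbers and evaluations of $f$.

\section{Lower bounds for the best competitive ratio}\label{sec:lb}

Our inputs consist of longer and longer blocks, and the algorithm does not know which block is the last one. The following lemma averages over this choice, in the manner of Yao's principle.

\begin{lemma}\label{lem:avg}
Fix a tariff and an online algorithm. Let $I_1,I_2,\ldots$ be inputs, possibly random but independent of the random choices of the algorithm. Suppose that there are $G,G'>0$ and $x_e,z_e\ge0$ such that, for all $e\ge1$, we have $x_e+z_e\ge G$ and
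\[
\E[\ALG(I_e)]\ge x_1+\dots+x_e+(e+1)z_e-O(1),\qquad \E[\OPT(I_e)]\le G'(e+1)+O(\sqrt e).
\]
Then the algorithm is not $\rho'$-competitive on these inputs for any $\rho'<G/G'$.
\end{lemma}

\begin{proof}
Fix $N$, and put $v_e=1/(e(e+1))$ for $e<N$ and $v_N=1/N$. Then $\sum_{e=i}^Nv_e=1/i$ and $v_e(e+1)\ge1/e$. With $H_N=\sum_{e\le N}1/e$, we obtain
\[
\sum_{e\le N}v_e\,\E[\ALG(I_e)]\ge\sum_{e\le N}\frac{x_e+z_e}{e}-O(1)\ge GH_N-O(1).
\]
On the other hand, $\sum_{e\le N}v_e(e+1)=H_N+1$ and $\sum_{e\le N}v_e\sqrt e=O(1)$. So a $\rho'$-competitive algorithm satisfies $GH_N\le\rho'G'H_N+O(1)$. Let $N\to\infty$.
\end{proof}

As a first application, we close the gap between $1.015$ and $\sqrt2$ left by \citet{gyorgyi2022}.

\begin{proposition}\label{prop:sqrt2}
Suppose that there is one resource, with replenishment cost $K>0$. For any $p\ge1$ and $\varepsilon>0$, no randomized algorithm is $(\sqrt2-\varepsilon)$-competitive on $p$-regular inputs.
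\end{proposition}

\begin{proof}
Fix a large integer $m$. Cut the time axis into half-open blocks, where block $e$ has length $m^2(e+1)p$. Let $I_e$ be the $p$-regular input whose last job arrives at the end of block $e$. The number $\nu_e$ of replenishments in block $e$ is the same for all inputs $I_N$ with $N\ge e$.

Block $e$ contains an open interval of length at least $m^2(e+1)p/(\nu_e+1)$ without a replenishment. On $I_e$, the maximum flow time is at least this length minus $p$. Put $x_e=K\,\E[\nu_e]$ and $z_e=\E[m^2p/(\nu_e+1)]$. Then $x_e+z_e\ge2m\sqrt{Kp}-K$.

The input $I_e$ has $n\le m^2(e+2)^2/2$ jobs. Serving them in at most $\lceil\sqrt{np/K}\rceil$ groups of nearly equal size gives $\OPT(I_e)\le2\sqrt{npK}+K+1\le m\sqrt{2Kp}\,(e+1)+O(1)$. Apply Lemma~\ref{lem:avg} and let $m\to\infty$.
\end{proof}

The rest of this section proves that Theorem~\ref{thm:upper} is tight. Fix $\kappa$, and put
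\[
\rho=\rho_\kappa,\qquad y=\frac{(\rho-1)^2}{4\rho},\qquad \varphi(u)=\bigl(\sqrt{1+u}-\sqrt u\bigr)^2\quad(u\ge0).
\]
The function $\varphi$ decreases from $1$ to $0$, and $4u\varphi(u)=(1-\varphi(u))^2$. In particular, $\varphi(u)\le1/(4u)$ and $\varphi(y)=1/\rho$.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item[i)] $(x+u)\varphi(u)\ge x(1-x)$ for all $x,u\ge0$.
\item[ii)] $y+\int_0^1\varphi(y/v)\,\mathrm{d}v=(1+\kappa y)/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference of the two sides of $i)$ is $\bigl(x-(1-\varphi(u))/2\bigr)^2$. For $ii)$, note that for $0<t<1$ we have $\varphi(y/v)>t$ if and only if $v>4ty/(1-t)^2$. Hence
\[
\int_0^1\varphi(y/v)\,\mathrm{d}v=\int_0^{1/\rho}\Bigl(1-\frac{4ty}{(1-t)^2}\Bigr)\mathrm{d}t=\frac1\rho-4y\Bigl(\frac1{\rho-1}-\ln\frac\rho{\rho-1}\Bigr).
\]
By \eqref{eq:rho}, this equals $1/\rho-y+\kappa y/\rho$.
\end{proof}

The idea of the construction is as follows. The supplier offers many purchasing plans. Within a plan, consecutive jobs share their purchases, but starting the plan has an overhead. The offline solution follows one plan through a whole block. A plan is useful only if it matches the random colours of the jobs, so an online algorithm can rarely use it for jobs that have not arrived yet. It must therefore pay the overhead again and again.

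\paragraph{The tariff}
Fix an integer $m\ge4$, and put
\[
L=m^3,\qquad \gamma_w=\frac{\varphi(w/m)}{m^2}\quad(1\le w\le m^2),\qquad \gamma=\gamma_{m^2}=\min_w\gamma_w,\qquad \Gamma=\lceil m^2/\gamma\rceil .
\]
There are $L$ {\em positions\/} and $\Gamma$ {\em colours\/}. A {\em plan\/} is a pair $\pi=(\omega,w)$, where $\omega\in\{1,\ldots,\Gamma\}^L$ and $w\in\{1,\ldots,m^2\}$. It has $L+w$ {\em bundles\/} $(\pi,1),\ldots,(\pi,L+w)$, each of price $\gamma_w$. For a position $i$ and a colour $g$, let $\Pi(i,g)$ be the set of plans with $\omega_i=g$.

A {\em resource\/} is a triple $(i,g,\xi)$, where $\xi$ selects a number $\xi(\pi)\in\{i,\ldots,i+w\}$ for every plan $\pi=(\omega,w)\in\Pi(i,g)$. The bundle $(\pi,h)$ contains this resource if and only if $\pi\in\Pi(i,g)$ and $\xi(\pi)=h$. Let $R(i,g)$ be the set of all resources $(i,g,\xi)$.

Let $f(Z)$ be the minimum total price of a family of bundles covering $Z$. Every resource lies in some bundle, and $f$ is monotone and subadditive, so it is a tariff.

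\begin{observation}\label{obs:cover}
A family of bundles covers $R(i,g)$ if and only if it contains all of $(\pi,i),\ldots,(\pi,i+w)$ for some plan $\pi=(\omega,w)\in\Pi(i,g)$.
\end{observation}

\begin{proof}
These $w+1$ bundles clearly cover $R(i,g)$. Conversely, if one of them is missing for every $\pi\in\Pi(i,g)$, let $\xi(\pi)$ be the index of a missing one. Then $(i,g,\xi)$ is not covered.
\end{proof}

\paragraph{The inputs}
For $e\ge1$, put $\ell_e=e+1$. {\em Block\/} $e$ is the interval $[T_e,T'_e)$, where
\[
T_1=0,\qquad T'_e=T_e+L\ell_e,\qquad T_{e+1}=T'_e+\kappa L\ell_e .
\]
It is divided into $L$ half-open {\em slices\/} of length $\ell_e$. Slice $i$ of block $e$ gets a colour $g_{e,i}$, and the colours are independent and uniformly distributed. At every integer time point of this slice, a unit-time job arrives that requires $R(i,g_{e,i})$.

The input $I_e$ consists of the jobs of blocks $1,\ldots,e$ and a {\em final job\/}. The final job is released at $T'_e$, requires all the resources, and has processing time
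\[
P_e=1+\lceil\kappa ym\ell_e\rceil .
\]
For $\kappa=0$, the input $I_e$ is regular.

\medskip
Consider any online algorithm. Before time $T'_e$, it behaves in the same way on all inputs $I_N$ with $N\ge e$. For each replenishment $Z$, we fix a cheapest cover of $Z$ in a way that depends only on $Z$, and we say that its bundles are {\em bought\/} at that time.

Slice $i$ of block $e$ is {\em served\/} at the first time $t$ such that the bundles bought from the beginning of the slice up to $t$ cover $R(i,g_{e,i})$. No job of the slice can start before then. A slice is {\em open at $t$\/} if it begins no later than $t$ and is not served before $t$.

Let $X_e$ be the replenishment cost paid in $[T_e,T'_e)$. Let $k_e\ge1$ be the maximum, over $t\in[T_e,T'_e]$, of the number of slices of block $e$ that are open at $t$. Both quantities are determined by the run before $T'_e$.

\begin{lemma}\label{lem:block}
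$\E[X_e]+\E[k_e]\ge m-2$.
\end{lemma}

\begin{proof}
We may assume that $\E[X_e]$ is finite. Call slice $i$ of block $e$ {\em lucky\/} if a bundle of some plan in $\Pi(i,g_{e,i})$ is bought in block $e$ before the slice begins. The colour $g_{e,i}$ is independent of all these earlier purchases, and at most $X_e/\gamma$ bundles are bought in the block. By the union bound, the slice is lucky with probability at most $\E[X_e]/(\gamma\Gamma)\le\E[X_e]/m^2$. So the number $Y$ of lucky slices satisfies $\E[Y]\le m\,\E[X_e]$.

A slice that is not served before $T'_e$ is open at $T'_e$. Hence at least $L-k_e-Y$ slices are served before $T'_e$ and are not lucky. Assign each of them to a plan that serves it at its service time, in the sense of Observation~\ref{obs:cover}.

Suppose that $k\ge1$ slices are assigned to $\pi=(\omega,w)$. Let $t$ be the first time in block $e$ at which a bundle of $\pi$ is bought. The assigned slices begin no later than $t$, because they are not lucky. They are not served before $t$, because $\pi$ serves them. So they are all open at $t$, and $k\le k_e$.

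The union of the sets $\{i,\ldots,i+w\}$ over $k$ distinct positions $i$ has at least $k+w$ elements. By Lemma~\ref{lem:phi}~$i)$, the amount spent in block $e$ on bundles of $\pi$ is at least
\[
(k+w)\gamma_w=\frac1m\Bigl(\frac km+\frac wm\Bigr)\varphi\Bigl(\frac wm\Bigr)\ge\frac{k}{m^2}\Bigl(1-\frac km\Bigr)\ge\frac kL\,(m-k_e).
\]
If $k_e\le m$, then summing over the plans gives
\[
X_e\ge\frac{L-k_e-Y}{L}\,(m-k_e)\ge m-k_e-1-\frac{Y}{m^2}.
\]
If $k_e>m$, then the last expression is negative, so it is again a lower bound on $X_e$. Taking expectations, $(1+1/m)\E[X_e]+\E[k_e]\ge m-1$. Therefore $\E[X_e]+\E[k_e]\ge m(m-1)/(m+1)\ge m-2$.
\end{proof}

\begin{lemma}\label{lem:flow}
On input $I_e$, the maximum flow time of the algorithm is at least $(k_e-1+\kappa ym)\ell_e$.
\end{lemma}

\begin{proof}
Let $t\in[T_e,T'_e]$ be a time at which $k_e$ slices of block $e$ are open. All of them, except possibly the last, have ended by $t$. So at least $(k_e-1)\ell_e$ unit-time jobs are released before $t$ and do not start before $t$. At least $T'_e-t-1$ further unit-time jobs are released in $[t,T'_e)$, and the final job is released at $T'_e$.

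In whatever order these jobs are processed, one of them completes no earlier than
\[
t+(k_e-1)\ell_e+(T'_e-t-1)+P_e .
\]
Its release date is at most $T'_e$, and $P_e-1\ge\kappa ym\ell_e$.
\end{proof}

\begin{lemma}\label{lem:opt}
For every choice of the colours,
\[
\OPT(I_N)\le\Bigl(\frac{m(1+\kappa y)}{\rho}+4\Bigr)\ell_N+O(\sqrt N),
\]
where the implied constant depends only on $m$.
\end{lemma}

\begin{proof}
In a block $e<N$, use the plan $\pi=(\omega,w_e)$ with
\[
\omega=(g_{e,1},\ldots,g_{e,L}),\qquad w_e=\min\{m^2,\lceil ym\ell_N/\ell_e\rceil\}.
\]
Order the bundle $(\pi,h)$ at the end of slice $\min\{h,L\}$. By Observation~\ref{obs:cover}, every job of the block waits at most $(w_e+1)\ell_e\le(ym+2)\ell_N$. The cost of these orders is at most
\[
(L+w_e)\gamma_{w_e}\le(m+1)\,\varphi(w_e/m)\le(m+1)\bigl(\varphi(y\ell_N/\ell_e)+\varphi(m)\bigr)\le m\,\varphi(y\ell_N/\ell_e)+2 .
\]
Since $\varphi(y/v)$ increases with $v$, the sum of these bounds over $e<N$ is at most
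\[
m\ell_N\int_0^1\varphi(y/v)\,\mathrm{d}v+2\ell_N .
\]
From time $T_N$ on, order all the resources every $b=\lceil\sqrt{\ell_N}\rceil$ time units, until the final job is ready. This costs at most $\Lambda(L\sqrt{\ell_N}+2)$. The jobs of block $N$ and the final job wait at most $b$.

It remains to schedule the jobs. If $\kappa=0$, then Observation~\ref{obs:fifo} gives $\Fmax\le(ym+2)\ell_N+1$. If $\kappa=1$, start each job of a block $e<N$ exactly $(w_e+1)\ell_e$ time units after its release date. These jobs do not overlap, and they complete by $T_{e+1}$, since $w_e+1\le L$. Start each remaining job exactly $b$ time units after its release date. Then
\[
\Fmax\le\max\{(ym+2)\ell_N+1,\ b+P_N\}\le(ym+2)\ell_N+O(\sqrt N).
\]
In both cases, adding the costs and applying Lemma~\ref{lem:phi}~$ii)$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ there is a tariff on a finite set of resources with the following properties.
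\begin{enumerate}
\item[i)] No randomized online algorithm is $(\rho_0-\varepsilon)$-competitive on regular inputs.
\item[ii)] No randomized online algorithm is $(\rho_1-\varepsilon)$-competitive on general inputs, even if the release dates are distinct and only the last job is longer than one time unit.
\end{enumerate}
\end{theorem}

\begin{proof}
The tariff constructed above depends on $m$ only. For either value of $\kappa$, put $x_e=\E[X_e]$ and $z_e=\E[k_e]-1+\kappa ym\ge0$. The blocks are disjoint in time, so Lemma~\ref{lem:flow} gives
\[
\E[\ALG(I_e)]\ge x_1+\dots+x_e+(e+1)z_e .
\]
By Lemma~\ref{lem:block}, $x_e+z_e\ge m(1+\kappa y)-3$. By Lemmas~\ref{lem:avg} and~\ref{lem:opt}, the algorithm is not $\rho'$-competitive for any
\[
\rho'<\frac{m(1+\kappa y)-3}{m(1+\kappa y)/\rho_\kappa+4}.
\]
The right side tends to $\rho_\kappa$ as $m\to\infty$.
\end{proof}

\section{Conclusions}\label{sec:concl}

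We have determined the worst case, over all monotone subadditive tariffs, of the best randomized competitive ratio for $\Fmax+c_\Q$, with an additive constant allowed. It is $\rho_0\approx2.133$ for unit inputs and $\rho_1\approx2.527$ for general inputs. In this worst case, knowing the processing times of the waiting jobs does not help: Algorithm~\ref{alg:rand} ignores them, while Theorem~\ref{thm:lower} allows their use.

Three questions remain. First, our upper bounds apply to the classical tariff $K_0+\sum_{i\in Z}K_i$ and to submodular tariffs, but Theorem~\ref{thm:lower} says nothing about these classes. Its number of resources is doubly exponential in a polynomial of $1/\varepsilon$. What are the best ratios for these classes, or for a fixed number of resources? Second, can the additive terms in Theorem~\ref{thm:upper} be removed? Third, we know only that the worst-case deterministic ratio lies in $[\rho_0,3]$ for unit inputs and in $[\rho_1,2+\sqrt2]$ for general inputs. Its exact value is open.

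\end{document}
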